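\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\Ni}{\mathscr{N}}
\newcommand{\Mi}{\mathscr{M}}
\newcommand{\Hi}{\mathscr{H}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\med}{med}
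\DeclareMathOperator{\Var}{Var}

\title[The exact cost of unknown jumps]{The exact cost of unknown jumps in the white noise approximation of additive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constants, how accurately a discretely observed additive process with H\"older drift can be converted into Gaussian white noise by a Markov kernel that does not use the law of the jumps. For compound Poisson jumps with an arbitrary law, the error has order $\sqrt{T_n}\Delta_n^\alpha/\varepsilon_n+\sqrt{\Delta_n\log(1/\Delta_n)}$. Here $T_n$ is the horizon, $\Delta_n$ the mesh, $\varepsilon_n$ the noise level and $\alpha$ the smoothness. We also find the exact order for diverging intensities, for jumps of infinite activity and finite variation, and for jump laws with little mass near zero. This yields necessary and sufficient conditions for asymptotic equivalence. The kernels are explicit.
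\end{abstract}

\maketitle

\section*{Introduction}
Let $X$ be the additive process
\begin{equation}\label{X}
X_t=\int_0^tf(u)du+\varepsilon_n\int_0^t\sigma(u)dW_u+J_t,\quad t\in[0,T_n],
\end{equation}
where:
\begin{itemize}
\item $W$ is a standard Brownian motion, and $\varepsilon_n$ and $\sigma(\cdot)$ are known;
\item $J$ is the sum of the jumps of an independent Poisson random measure with intensity $\nu_t(dy)dt$;
\item $f$, the parameter of interest, lies in a ball $\F$ of bounded $\alpha$-H\"older functions, $0<\alpha\le1$;
\item $\nu=(\nu_t)$ is a nuisance parameter in some class $\Ni$.
\end{itemize}
The process is recorded on a grid $0=t_0<\dots<t_n=T_n$ of mesh $\Delta_n$. From a continuous record one could delete the jumps and obtain the white noise model
\begin{equation}\label{wn}
dy_t=f(t)dt+\varepsilon_n\sigma(t)dW_t,\quad y_0=0,\quad t\in[0,T_n].
\end{equation}
For the discrete record we ask two questions.
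\begin{enumerate}
\item For which jumps and which grids can \eqref{wn} still be reproduced asymptotically?
\item What is the smallest possible error, and how much of it is due to the jumps?
\end{enumerate}

These questions belong to Le Cam's theory of experiments \cite{LeCam}, whose non-parametric branch began with Brown and Low \cite{BL} and Nussbaum \cite{N96}. The closest earlier work is that of Mariucci \cite{M15}. She proved asymptotic equivalence for $\nu_t=\lambda(t)G$, with $\lambda$ bounded in $L_1$ and in $L_2$, when $T_n\Delta_n^{2\alpha}\varepsilon_n^{-2}+T_n\Delta_n\to0$. There $G$ must either live on $\Z$ or have a density bounded near zero, and the jumps contribute $\Delta_n^{1/2}$ or $\Delta_n^{1/4}$, respectively, to the upper bound. We know of no later improvement of that theorem, and of no lower bound.

Several related problems have been studied. Gloter, Loukianova and Mai \cite{GLM} estimate a finite-dimensional drift efficiently under unknown jumps of finite variation. Cai and Zhou \cite{CZ} reduce the binned medians of a regression with unknown symmetric errors to a Gaussian model. White noise approximation with the L\'evy density as parameter is treated in \cite{M16}, and total variation bounds for L\'evy increments in \cite{MR,CDM}. Matching bounds on Le Cam distances are known for density estimation \cite{RS} and for sample amplification \cite{AGHSV}.

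Let $Q_n^{f,\nu}$ be the law of $(X_{t_i})_{i\le n}$ and $P_n^f$ the law of \eqref{wn}. For a given $\nu$, let $\mo_n^\nu$, $\Qi_n^\nu$ and $\Wh_n$ be the experiments, indexed by $f\in\F$, in which one observes the path of $X$, the vector $(X_{t_i})_{i\le n}$ and the path of $y$. Since $\nu$ is unknown, a usable kernel must not depend on it. We therefore study
\begin{equation}\label{delta}
\delta_n(\Ni)=\inf_{\mathcal K}\ \sup_{f\in\F,\ \nu\in\Ni}\big\|\mathcal KQ_n^{f,\nu}-P_n^f\big\|_{TV},
\end{equation}
the infimum being over all Markov kernels. This quantity bounds the Le Cam distance $\Delta(\Qi_n^\nu,\Wh_n)=\Delta(\mo_n^\nu,\Qi_n^\nu)$ for every $\nu\in\Ni$. Put
$$D_n=\sqrt{T_n}\,\Delta_n^\alpha/\varepsilon_n .$$
For the compound Poisson model of \cite{M15} our results read as follows. The general versions are in Section \ref{sec:main}.

\begin{theorem}\label{teo}
Assume (F), (S) and (R) of Section \ref{sec:par}, and fix $L\ge1$. Let $\Ni$ consist of all $\nu_t=\lambda(t)G$ with $\|\lambda\|_2\le L$ and $G$ an arbitrary probability law.
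\begin{enumerate}
\item We have
$$\delta_n(\Ni)\asymp1\wedge\Big(D_n+\sqrt{\Delta_n\log(e/\Delta_n)}\Big).$$
For every $\nu\in\Ni$, $\Delta(\Qi_n^\nu,\Wh_n)\to0$ if and only if $D_n\to0$.
\item Suppose also that $\|\lambda\|_1\le L$. If $G$ lives on $\Z$, or if $\alpha<1$ and $G$ has a bounded density near zero, then $\Delta(\Qi_n^\nu,\Wh_n)\asymp1\wedge D_n$. This is the same order as without jumps.
\end{enumerate}
\end{theorem}

Sections \ref{sec:ap}--\ref{sec:par} give the setting, Section \ref{sec:main} the results and examples, and Section \ref{sec:disc} a discussion. For the upper bounds we pass to a sequence model (Section \ref{sec:red}), filter the jumps (Section \ref{sec:ker}) and return to continuous time (Section \ref{sec:back}). The lower bounds are in Section \ref{sec:low}, and Section \ref{sec:end} assembles the proofs. The Appendix proves two auxiliary facts.

\section{Assumptions and main results}
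\subsection{Additive processes}\label{sec:ap}
The measures $\nu_t$ live on $\R\setminus\{0\}$ and satisfy $\int_0^{T_n}\int(|y|\wedge1)\nu_t(dy)dt<\infty$. The jumps are then absolutely summable, and $J_t$ is their uncompensated sum. An independent initial value can be subtracted from the data, so we have taken $X_0=0$. We write $X(I)$ and $J(I)$ for increments over an interval $I$.

\subsection{Le Cam theory of statistical experiments}
For experiments $\mo_j=(P_{j,\theta})_{\theta\in\Theta}$, the deficiency is $\delta(\mo_1,\mo_2)=\inf_{\mathcal K}\sup_\theta\|\mathcal KP_{1,\theta}-P_{2,\theta}\|_{TV}$, where $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The distance $\Delta(\mo_1,\mo_2)$ is the larger of the two deficiencies.

Deleting the jumps maps $\mo_n^\nu$ to $\Wh_n$. Adding an independent copy of $J$ maps $\Wh_n$ to $\mo_n^\nu$, and hence to $\Qi_n^\nu$. Therefore
\begin{equation}\label{comp}
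\Delta(\mo_n^\nu,\Qi_n^\nu)=\Delta(\Qi_n^\nu,\Wh_n)=\delta_n(\{\nu\})\le\delta_n(\Ni),\quad\nu\in\Ni.
\end{equation}

We use three facts. The first is classical. The second is a form of the second moment method for Gaussian mixtures \cite{IS}.

\begin{fact}\label{f:shift}
Let $v^2=\int_0^{T_n}(f_1-f_2)^2/(\varepsilon_n\sigma)^2$ and let $\Phi$ be the standard normal distribution function. Then $\|P_n^{f_1}-P_n^{f_2}\|_{TV}=2\Phi(v/2)-1$, which is at most $v$ and of order $1\wedge v$. The same holds for $\No(\theta_1,\Id)$ and $\No(\theta_2,\Id)$, with $v$ the Euclidean norm $|\theta_1-\theta_2|$.
\end{fact}

\begin{fact}\label{f:mix}
Let $Z$ be a standard Gaussian vector independent of a $\sigma$-field $\Hi$. Let $V,V_1$ be $\Hi$-measurable vectors, and let $\Omega,E\in\Hi$ with $\p(E)>0$. If $(V',\Omega')$ is an independent copy of $(V,\Omega)$, then
$$\big\|\La(Z+V+V_1\,|\,E)-\La(Z)\big\|_{TV}\le\frac{\p(\Omega^c)+\E\big[|V_1|\I_\Omega\big]+\E\big[(e^{|\langle V,V'\rangle|}-1)\I_{\Omega\cap\Omega'}\big]^{1/2}}{\p(E)}.$$
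\end{fact}

\begin{fact}\label{f:two}
Let $\Sigma$ be a sum of independent $[0,1]$-valued variables, or the sum of the points of a Poisson random measure on $(0,1]$. Then $\p(\Sigma\ge2)\le(\E\Sigma)^2/2$.
\end{fact}

\subsection{The parameter space}\label{sec:par}
Throughout, $T_n\ge1$, $\varepsilon_n\le1$ and $\Delta_n\le1$. A fixed horizon shorter than one is covered by changing the unit of time. Our assumptions are:
\begin{enumerate}
\item[(F)] $\F$ is the set of all $f$ with $|f|\le M$ and $|f(t)-f(u)|\le M|t-u|^\alpha$.
\item[(S)] $M_\sigma^{-1}\le\sigma\le M_\sigma$ and $|\sigma(t)-\sigma(u)|\le M_\sigma|t-u|^\alpha$.
\item[(R)] $t_i-t_{i-1}\ge\kappa\Delta_n$ for all $i$, with $\kappa>0$ fixed.
\end{enumerate}
Assumption (R) is needed only for lower bounds. We consider two scales of jump classes.
\begin{itemize}
\item For $0\le r\le1$, $\Ni_r(L)$ is the set of $\nu$ such that
$$\int_0^{T_n}\Big(\int(|y|\wedge1)^r\nu_t(dy)\Big)^2dt\le L^2.$$
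\item For $\gamma>0$, $\Mi_\gamma(L)$ is the set of $\nu$ such that $\nu_t([-x,x])\le\lambda(t)(x\wedge1)^\gamma$ for all $t$ and all $x>0$, for some $\lambda$ with $\|\lambda\|_1\vee\|\lambda\|_2\le L$.
\end{itemize}
Thus $\Ni_0(L)$ restricts only the total intensity, and the jump law may vary arbitrarily with time. For $r>0$ infinite activity is allowed.

\subsection{Main results and examples}\label{sec:main}

\begin{theorem}\label{teo1}
Assume (F) and (S). Let $0\le r\le1$ and $L_n\ge1$, and set
$$\rho_n=L_n\,\varepsilon_n^{-r}\Delta_n^{(1-r)/2},\qquad\ell_n=\log\Big(e+\frac{T_n}{\varepsilon_n\rho_n}\Big).$$
Then, for every grid,
$$\delta_n(\Ni_r(L_n))\le C\Big(D_n+\rho_n\ell_n^{(1-r)/2}\Big).$$
If (R) holds, then also
$$\delta_n(\Ni_r(L_n))\ge c\Big(1\wedge\big(D_n+\rho_n\ell_n^{(1-r)/2}\big)\Big),\qquad\Delta(\Qi_n^\nu,\Wh_n)\ge c(1\wedge D_n)\ \text{ for every }\nu.$$
The first lower bound holds already for the subclass of those $\nu_t=\lambda(t)G$ in which $G$ is a point mass. The constants $c,C>0$ depend only on $\alpha,M,M_\sigma,r$, and $c$ also on $\kappa$.
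\end{theorem}

\begin{theorem}\label{teo2}
Assume (F), (S) and (R), and fix $\gamma>0$ and $L\ge1$. Then
$$\delta_n(\Mi_\gamma(L))\asymp1\wedge\Big(D_n+\varepsilon_n^{\gamma}\big(\Delta_n\log(e/\Delta_n)\big)^{(1+\gamma)/2}\Big),$$
with constants depending only on $\alpha,M,M_\sigma,\gamma,L,\kappa$. The upper bound holds without (R).
\end{theorem}

\begin{ex}[Infinite activity]\label{ex:1}
Fix $r<1$ and $L$. If $D_n\le1$ then $\ell_n\asymp\log(e/\Delta_n)$. So, under (R),
$$\delta_n(\Ni_r(L))\asymp1\wedge\Big(D_n+\varepsilon_n^{-r}\big(\Delta_n\log(e/\Delta_n)\big)^{(1-r)/2}\Big).$$
Theorem \ref{teo2} continues this formula to $r=-\gamma$. On a fixed horizon these classes contain the gamma and variance gamma processes (for $r>0$), and the stable and tempered stable processes of index less than $r$. For $r=1$ we have $\rho_n\ge1$, so $\delta_n(\Ni_1(L))$ stays away from zero however fine the grid is.
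\end{ex}

\begin{ex}[Long horizon]
Let $\varepsilon_n=1$, $T_n\to\infty$ and $r<1$. The class $\Ni_r(\sqrt{T_n})$ contains every time-homogeneous $\nu$ with $\int(|y|\wedge1)^r\nu(dy)\le1$. Such jumps are excluded in \cite{M15}, where $\lambda$ is integrable on $\R$. Under (R), $\delta_n(\Ni_r(\sqrt{T_n}))\to0$ if and only if
$$T_n\Delta_n^{2\alpha}\to0\quad\text{and}\quad T_n\big(\Delta_n\log(1/\Delta_n)\big)^{1-r}\to0.$$
In particular, for $r=0$ the familiar condition $n\Delta_n^2\to0$ falls short by a logarithm. For comparison, in their parametric problem with tempered stable jumps of index $r$, the authors of \cite{GLM} have the sufficient condition $n\Delta_n^{2-r-\epsilon}\to0$ for some $\epsilon>0$.
\end{ex}

\begin{ex}[Lattice jumps and the Merton model]\label{ex:3}
Let $\nu_t=\lambda(t)G$ with $\lambda$ bounded in $L_1$ and $L_2$. If $G$ lives on $\Z$, Theorem \ref{teo2} applies with $\gamma=2$ and the jump term is $O(D_n)$. If $G$ has a bounded density near zero, for instance a Gaussian one, it applies with $\gamma=1$. The term $\Delta_n^{1/4}$ of \cite{M15} is then replaced by $\varepsilon_n\Delta_n\log(e/\Delta_n)$, which is $O(D_n)$ when $\alpha<1$.
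\end{ex}

Theorem \ref{teo} follows from \eqref{comp}, Theorem \ref{teo1} and Examples \ref{ex:1} and \ref{ex:3}.

\subsection{Discussion}\label{sec:disc}
\begin{remark}
In the arXiv version of \cite{M15} the discretization term is stated as $D_n^2$. A square root is missing there: Fact \ref{f:shift} gives $D_n$, and by Theorem \ref{teo1} this cannot be improved. For example, if $T_n=1$, $\alpha=1/4$ and $\varepsilon_n=\Delta_n^{1/8}$, the distance has order $\Delta_n^{1/8}$ and is not $O(\Delta_n^{1/4})$. This does not affect the asymptotic equivalence stated there for H\"older classes.
\end{remark}

\begin{remark}
Filtering jumps by a threshold is standard \cite{Man,GLM}. Medians of three neighbouring increments appear in \cite{ADS}, and interpolation by Brownian bridges comes from \cite{BL}. The difficulty lies in the jumps just below the threshold, which remain very visible in total variation. Our kernel spreads a suspected jump of $a$ standard deviations over about $a^2$ neighbouring increments. It chooses these neighbourhoods from ancillary statistics, so the Gaussian noise keeps its law exactly.

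The logarithm reflects the conflict between bias and efficiency familiar from robust statistics \cite{Hub}: an accurate kernel must be so nearly efficient that it cannot ignore jumps of $c\sqrt{\ell_n}$ standard deviations. We make this precise starting from a comparison of Bayes risks, a device also used for lower bounds in \cite{RS,AGHSV}.
\end{remark}

\begin{remark}
For a single known $\nu$, our bounds give the exact order of $\Delta(\Qi_n^\nu,\Wh_n)$ whenever $D_n$ dominates the jump term. Otherwise they are sharp for \eqref{delta}, and a kernel that uses $\nu$ may do better. We do not treat unknown $\sigma$, or the abstract drift classes that \cite{M15} considers besides H\"older balls.
\end{remark}

\section{Proofs}
We drop the index $n$ and write $h=\Delta_n$ and $s=\varepsilon\sqrt h$. The letters $c,C$ denote positive constants with the dependence allowed in the theorems. For the upper bounds we may assume that $D$ is below a small constant, since $\delta_n\le1$. Note that when $D\le1$,
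\begin{equation}\label{basic}
h\le\varepsilon D,\qquad T/\varepsilon^2\le h^{-2},\qquad e^{-\ell}\le\rho,\qquad1\le\ell\le3\log(e/h),
\end{equation}
where the last bound uses $\rho\ge\sqrt h$. In particular $h$ is small when $D$ is.

\subsection{Reduction to a sequence model}\label{sec:red}
Let $N$ be the power of two with $T/(3N)\in[2h,4h)$. For $0\le j\le3N$ keep only the last observation time not exceeding $jT/(3N)$. This gives $3N$ intervals with lengths in $[h,5h]$. Group them into consecutive triples $I_i=I_{i1}\cup I_{i2}\cup I_{i3}$, $i\le N$, and put
$$A_i=\int_{I_i}\sigma^2,\qquad w_{il}=\frac1{A_i}\int_{I_{il}}\sigma^2,\qquad g_i=\frac1{A_i}\int_{I_i}f,\qquad\theta_i=\frac{g_i\sqrt{A_i}}{\varepsilon}.$$
Then $A_i\asymp h$ and $w_{il}\ge c$. The function $g=f/\sigma^2$ is bounded and $\alpha$-H\"older with constant $C$, and $g_i$ is a weighted mean of $g$ over $I_i$. By Fact \ref{f:shift}, replacing $f$ by $g_i\sigma^2$ on each $I_i$ changes the law of the data by at most $CD$. \emph{We make this replacement in all the upper bounds.}

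\begin{lemma}\label{small}
Let $\pi_i=\int_{I_i}\int_{|y|\le s}(|y|/s)\,\nu_t(dy)dt$. Deleting all jumps with $|y|\le s$ changes the law of $(X(I_{il}))_{i,l}$ by at most $C(\sum_i\pi_i^2)^{1/2}$.
\end{lemma}
\begin{proof}
We may assume $\sum\pi_i^2\le1$. The larger jumps are independent and can be added afterwards. Let $\Sigma_{il}$ be the sum of $|y|/s$ over the small jumps in $I_{il}$. Let $V_{il}$ be the sum of these jumps divided by $\varepsilon\sqrt{w_{il}A_i}$ if $\Sigma_{il}<2$, and $0$ otherwise. By Fact \ref{f:two}, some truncation occurs with probability at most $C\sum\pi_i^2$. The $V_{il}$ are independent, $|V_{il}|\le C$ and $\E|V_{il}|\le C\pi_i$. Hence $\E e^{|\langle V,V'\rangle|}\le\prod_{i,l}(1+C\pi_i^2)$, and Fact \ref{f:mix} gives the claim.
\end{proof}

Suppose from now on that all jumps exceed $s$ in absolute value. Let $b_i$ be the sum of $|y|/s$ over the jumps in $I_i$, so that $b_i=0$ or $b_i>1$. Write
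$$x_{il}=\frac{X(I_{il})}{w_{il}\,\varepsilon\sqrt{A_i}}=\theta_i+\zeta_{il}+\xi_{il},$$
where the $\zeta_{il}\sim\No(0,1/w_{il})$ are independent and $\xi_{il}$ is the contribution of the jumps. The variable $Z_i=\sum_lw_{il}\zeta_{il}$ is standard normal and uncorrelated with each $\zeta_{il}-Z_i$. So $Z=(Z_i)$ is independent of the $\sigma$-field $\Hi$ generated by the jumps and all the $\zeta_{il}-Z_i$. Put $\Gamma_i=\max_l|\zeta_{il}-Z_i|$, and fix a constant $c_*>0$ such that $\E e^{c_*\Gamma_i^2}\le2$.

Let $K$ be a power of two, to be chosen later, and let $\tau=\sqrt K$. Define the statistics
$$S_i=\sum_lw_{il}x_{il},\qquad R_i=S_i-\med_l x_{il},\qquad\tilde S_i=S_i-R_i\I_{\{|R_i|>\tau\}}.$$
With $a_i=J(I_i)/(\varepsilon\sqrt{A_i})$ and $\eta_i=\med_l(\zeta_{il}-Z_i+\xi_{il})$, we have
\begin{equation}\label{seq}
R_i=a_i-\eta_i,\qquad\tilde S_i=\theta_i+Z_i+U_i,\qquad U_i=\begin{cases}a_i&\text{if }|R_i|\le\tau,\\ \eta_i&\text{otherwise.}\end{cases}
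\end{equation}
Thus $R_i$ and $U_i$ are $\Hi$-measurable. The median of three numbers lies between any two of them, so
\begin{equation}\label{median}
|a_i|\le Cb_i,\qquad\text{and}\qquad|\eta_i|\le\Gamma_i\ \text{ if $I_i$ contains at most one jump.}
\end{equation}

\subsection{Explicit construction of Markov kernels}\label{sec:ker}
For a set $B$ of indices, let $\phi_B$ be the unit vector proportional to $(\sqrt{A_i}\,\I_{\{i\in B\}})_i$. Its entries lie in $[0,C|B|^{-1/2}]$. Given a partition $\Pi$ of the indices that depends only on $(R_i)$, let $P$ be the orthogonal projection on the span of $\{\phi_B:B\in\Pi\}$. Our kernels draw a fresh standard Gaussian vector $Z^*$ and return
$$Y=P\tilde S+(\Id-P)Z^*.$$
Conditionally on $\Hi$, the vector $\tilde Z=PZ+(\Id-P)Z^*$ is standard Gaussian. Therefore
\begin{equation}\label{out}
Y=\theta+\tilde Z+PU-(\Id-P)\theta,\qquad\tilde Z\text{ independent of }\Hi.
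\end{equation}
The next proposition chooses $\Pi$. The subset $\Ii$ and the event $E$ are needed only for Theorem \ref{teo2}.

\begin{prop}\label{filter}
There is a constant power of two $k_0\ge2$ with the following property. Let $k_0\le K\le N^{1/6}$, and let $\Ii\subset\{1,\dots,N\}$ be a fixed set that omits $m\le N/2$ indices. Suppose that, for some $r\in[0,1)$ and some numbers $p_i$,
\begin{equation}\label{H}
\int_{I_i}\int\Big(\frac{|y|}s\wedge z\Big)\nu_t(dy)dt\le z^{1-r}p_i,\qquad1\le z\le\tau,
\end{equation}
and put $\beta=\tau^{1-r}(\sum_ip_i^2)^{1/2}$. There is a kernel acting on $(\tilde S_i,R_i)_{i\in\Ii}$, not depending on $(f,\nu)$, whose output satisfies
$$\big\|\La(Y|E)-\No\big((\theta_i)_{i\in\Ii},\Id\big)\big\|_{TV}\le\frac C{\p(E)}\Big((m+1)D+\beta+Ne^{-c_*K}\Big)$$
for every $E\in\Hi$ with $\p(E)>0$.
\end{prop}
\begin{proof}
We may assume $\beta\le1$. By \eqref{H} with $z=1$, the mean number of jumps in $I_i$ is at most $p_i$. Relabel $\Ii$ as $1,\dots,N'$ in increasing order. Then $|g_i-g_j|\le C((|i-j|+m)h)^\alpha$.

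STEP 1: \emph{The partition.} For each power of two $k\in[k_0,K]$, cut $\{1,\dots,N'\}$ after $k,2k,\dots,(\lfloor N'/k\rfloor-1)k$. Call the pieces \emph{blocks of level $k$}. Their sizes lie in $[k,2k)$, and any two blocks are nested or disjoint. Flag a block $B$ of level $k$ if $k=k_0$ or $\max_{i\in B}R_i^2>k$. Let $\Pi$ consist of the maximal flagged blocks. A member of $\Pi$ of level less than $K$ has an unflagged parent. Hence
\begin{equation}\label{stop}
\max_{i\in B}(R_i^2\wedge K)\le2k\quad\text{if $B$ has level $k$ and is a union of members of $\Pi$.}
\end{equation}

STEP 2: \emph{The loss of signal.} If $B$ has level $k$, the squared distance from $(\theta_i\I_{\{i\in B\}})_i$ to $\R\phi_B$ is at most
$$Ckh\,((k+m)h)^{2\alpha}\varepsilon^{-2}\le Ck^3(m+1)^2D^2/N.$$
If $k>k_0$, then $B$ is flagged only if it contains a jump or an index with $\Gamma_i^2>k$. This has probability at most $\sum_{i\in B}p_i+4ke^{-c_*k}$. There are at most $N/k$ blocks of level $k$. Since $\sum p_i\le\sqrt N$ and $K^3\le\sqrt N$,
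\begin{equation}\label{bias}
\E|(\Id-P)\theta|^2\le C(m+1)^2D^2\Big(k_0^2+\sum_kk^3e^{-c_*k}+\frac{K^3}N\sum_ip_i\Big)\le C(m+1)^2D^2.
\end{equation}

STEP 3: \emph{A good event.} For $B$ of level $k$ put $\Sigma_B=\sum_{i\in B}\big((b_i/\sqrt k)\wedge1\big)$. By subadditivity and \eqref{H}, $\E\Sigma_B\le k^{-r/2}\sum_{i\in B}p_i$. Sum over the blocks of all levels, and use the Cauchy--Schwarz inequality and $r<1$:
\begin{equation}\label{sum}
\sum_B(\E\Sigma_B)^2\le2\sum_kk^{1-r}\sum_ip_i^2\le C\beta^2.
\end{equation}
Let $\Omega$ be the event that each $I_i$ contains at most one jump, each $\Gamma_i\le\tau$, and each $\Sigma_B<2$. By Fact \ref{f:two},
\begin{equation}\label{bad}
\p(\Omega^c)\le C\beta^2+2Ne^{-c_*K}.
\end{equation}
Work on $\Omega$, and let $i\in B$ with $B$ as in \eqref{stop}. If $b_i=0$, then $|R_i|\le\Gamma_i\le\tau$ and $U_i=0$. If $b_i>0$, then \eqref{seq}, \eqref{median} and \eqref{stop} show that either $|U_i|=|\eta_i|\le\Gamma_i$, or $|U_i|=|a_i|\le Cb_i\wedge(\sqrt{2k}+\Gamma_i)$. In all cases
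$$|U_i|\le C(b_i\wedge\sqrt k)+\Gamma_i\I_{\{b_i>0\}}.$$
So $|\langle U,\phi_B\rangle|\le H_B$, where we define, for every block $B$ of level $k$,
$$H_B=C_1\Big(\Sigma_B+k^{-1/2}\sum_{i\in B,\ b_i>0}\Gamma_i\Big)\I_{\{\Sigma_B<2\}}.$$
The constant $C_1$ does not depend on $k_0$. Variables $H_B$ attached to disjoint blocks are independent.

STEP 4: \emph{An exponential moment.} Condition on the jumps, which are independent of $(\Gamma_i)$, and suppose $\Sigma_B<2$. The number $n_B$ of indices $i\in B$ with $b_i>0$ satisfies $n_B\le\sqrt k\,\Sigma_B\le2\sqrt k$. Minkowski's inequality gives $\E[H_B^2|J]\le C\Sigma_B^2$, and the Cauchy--Schwarz inequality gives
$$H_B^2\le8C_1^2+4C_1^2k^{-1/2}\sum_{i\in B,\ b_i>0}\Gamma_i^2.$$
Choose $k_0$ so that $t=4C_1^2/(c_*\sqrt k)\le1$ for all $k\ge k_0$. By Jensen's inequality $\E e^{tc_*\Gamma_i^2}\le2^t$, whence $\E[e^{H_B^2}|J]\le e^{8C_1^2}2^{tn_B}\le C$. Applying the Cauchy--Schwarz inequality conditionally on $J$, we obtain
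\begin{equation}\label{mom}
\E\big[H_Be^{H_B^2/2}\big]\le C\,\E\Sigma_B.
\end{equation}

STEP 5: \emph{The second moment.} Let primes denote an independent copy, and let $\Pi^\vee$ consist of the maximal members of $\Pi\cup\Pi'$. Each $B\in\Pi^\vee$ belongs to one of the two partitions and is a union of members of the other. So $PP'$ is the projection associated with $\Pi^\vee$, and on $\Omega\cap\Omega'$
$$|\langle PU,P'U'\rangle|=\Big|\sum_{B\in\Pi^\vee}\langle U,\phi_B\rangle\langle U',\phi_B\rangle\Big|\le\sum_{B\in\Pi^\vee}H_BH_B'.$$
Put $F_B=e^{H_BH_B'}-1\ge0$. Expanding $\prod_{B\in\Pi^\vee}(1+F_B)$ gives
$$\big(e^{|\langle PU,P'U'\rangle|}-1\big)\I_{\Omega\cap\Omega'}\le\sum_{\mathcal A}\prod_{B\in\mathcal A}F_B,$$
where $\mathcal A$ runs over \emph{all} non-empty families of pairwise disjoint blocks. This index set is not random, and the factors in each product are independent. Moreover $e^{xy}-1\le xe^{x^2/2}\,ye^{y^2/2}$ for $x,y\ge0$, so $\E F_B\le C(\E\Sigma_B)^2$ by \eqref{mom}. By \eqref{sum}, the expectation of the right-hand side is at most
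$$\prod_B(1+\E F_B)-1\le e^{C\beta^2}-1\le C\beta^2.$$
Now apply Fact \ref{f:mix} to \eqref{out} with $V=PU$ and $V_1=-(\Id-P)\theta$, and use \eqref{bias} and \eqref{bad}.
\end{proof}

\subsection{From the sequence model to white noise}\label{sec:back}
\begin{lemma}\label{glue}
Let $\Ii\subset\{1,\dots,N\}$ omit $m\le N/2$ indices. There is a kernel that maps $\No((\theta_i)_{i\in\Ii},\Id)$ to within $C(m+1)D$ of $P_n^f$, for every $f\in\F$.
\end{lemma}
\begin{proof}
In the clock $u=\int_0^t\sigma^2$, model \eqref{wn} becomes $d\tilde y_u=\tilde g(u)du+\varepsilon d\tilde W_u$ on $[0,\bar A]$. Here $\bar A=\sum_{i\le N}A_i\asymp T$, and $\tilde g(u)=g(t)$ is bounded and $\alpha$-H\"older. The interval $I_i$ becomes an interval of length $A_i$.

We close the gaps left by the omitted intervals and stretch what remains. Put $\chi=\sum_{i\in\Ii}A_i/\bar A$, so that $(1-\chi)\bar A\le Cmh$. Divide $[0,\bar A]$ into consecutive intervals $\tilde I_i$, $i\in\Ii$, of lengths $A_i/\chi$. Closing the gaps and stretching each move a point by at most $(1-\chi)\bar A$. Hence, for $u\in\tilde I_i$,
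$$|\sqrt\chi\,g_i-\tilde g(u)|\le C(1-\chi)+C((m+1)h)^\alpha\le C(m+1)h^\alpha.$$
Given $Y\sim\No((\theta_i)_{i\in\Ii},\Id)$, take $\varepsilon|\tilde I_i|^{1/2}Y_i$ as the increment over $\tilde I_i$. It has mean $\sqrt\chi g_i|\tilde I_i|$ and variance $\varepsilon^2|\tilde I_i|$. Interpolate linearly and add $\varepsilon$ times independent Brownian bridges. The result is a white noise observation with drift $\sqrt\chi g_i$ on $\tilde I_i$. Return to the original clock and apply Fact \ref{f:shift}.
\end{proof}

\subsection{Lower bounds}\label{sec:low}
In this section (R) holds, so $n\asymp T/h$. We work with the original model and grid, and the notation of Sections \ref{sec:red}--\ref{sec:back} is not in force.

\begin{lemma}\label{lowD}
For every $\nu$, $\delta_n(\{\nu\})\ge c(1\wedge D)$.
\end{lemma}
\begin{proof}
Let $f(t)=ch^\alpha\sin\big(2\pi(t-t_{i-1})/(t_i-t_{i-1})\big)$ on $[t_{i-1},t_i]$. For small $c$ we have $f\in\F$. Since $f$ has zero integral over every cell, $Q_n^{f,\nu}=Q_n^{0,\nu}$. Hence $2\delta_n(\{\nu\})\ge\|P_n^f-P_n^0\|_{TV}$, and Fact \ref{f:shift} gives the claim.
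\end{proof}

\begin{prop}\label{low}
There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $a\ge1$, $q>0$ and an integer $d\ge1$ satisfy
$$d^2\le(T/\varepsilon)\wedge n,\qquad a^4\le n,\qquad qa\le c_0,\qquad e^{C_0a^2}\le q^{-1}\vee d^{1/32}.$$
Let $G$ be the point mass at $as$. If $\Ni$ contains every $\nu_t=\lambda(t)G$ with $0\le\lambda\le q/\sqrt{Th}$, then $\delta_n(\Ni)\ge c_0\,qa$.
\end{prop}
\begin{proof}
If $q^{-1}\ge d^{1/32}$ we may replace $d$ by $1$. So there are two cases:
$$\text{(i) }\ d=1,\ \ e^{C_0a^2}\le q^{-1};\qquad\qquad\text{(ii) }\ e^{C_0a^2}\le d^{1/32},\ \ d^{-1/32}<q.$$
We show that an accurate kernel must nearly reproduce certain linear statistics of the data, and that it then inherits their bias. The constants $c,C$ below do not depend on $c_0\le1$.

STEP 1: \emph{A finite submodel.} Put $k=n/d$, so that $k\ge d$ and $k\ge a^2$. Split the $n$ cells into $d$ runs of consecutive cells, each with between $k/2$ and $2k$ cells. Each run has duration of order $T/d$. Let $\sigma_i^2=\varepsilon^2\int_{t_{i-1}}^{t_i}\sigma^2\asymp s^2$.

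Let $f_j\ge0$ be the symmetric tent function whose support is run $j$. Its height is fixed by requiring that
$$\Big(\sigma_i^{-1}\int_{t_{i-1}}^{t_i}f_j\Big)_{i\le n}=c_1\phi_j\quad\text{with }|\phi_j|=1.$$
The height is then of order $c_1\varepsilon(T/d)^{-1/2}$. Also $0\le\phi_{ji}\le Ck^{-1/2}$ and $\sum_i\phi_{ji}\asymp\sqrt k$. Since $T/d\ge\sqrt\varepsilon$, we can fix the constant $c_1\in(0,1]$ so that $\sum_j\omega_jf_j\in\F$ for all $\omega\in\{\pm1\}^d$.

Draw $\omega$ and $u$ independently and uniformly from $\{\pm1\}^d$. Take the drift $\sum_j\omega_jf_j$. On run $j$ take $\lambda=q/\sqrt{Th}$ if $u_j=1$, and $\lambda=0$ otherwise. In the first case the number of jumps in cell $i$ is Poisson with mean $p_i\asymp q/\sqrt n$. Replace these counts by independent Bernoulli variables $\xi_i$ with means $p_i$. This changes each law by at most $\sum p_i^2\le Cq^2$. The increments, divided by $\sigma_i$, are now
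$$x_i=c_1\omega_j\phi_{ji}+Z_i+\I_{\{u_j=1\}}a_i\xi_i,\qquad i\text{ in run }j,$$
with $Z$ standard Gaussian and $a_i=as/\sigma_i\asymp a$. Fix $C_0\ge1$ so that $a_i^2\le C_0a^2$.

Take any kernel, and let $\delta$ be its maximal error in \eqref{delta}. Apply it to these data. Let $Y_j$ be the inner product of $\phi_j$ with the normalized increments of the output path. Then $Y$ is a randomization of $x$, and
\begin{equation}\label{acc}
\big\|\La(Y|\omega,u)-\No(c_1\omega,\Id)\big\|_{TV}\le\delta':=\delta+Cq^2.
\end{equation}
It suffices to prove
\begin{equation}\label{goal}
\delta'\ge c\,qa-Cq^2,
\end{equation}
because $q^2\le c_0\,qa$ and $c_0$ can be taken small.

STEP 2: \emph{Bias and likelihood ratios.} Put
$$S_j^0=c_1\omega_j+\langle\phi_j,Z\rangle,\qquad V_j=\sum_i\phi_{ji}a_i\xi_i,\qquad S_j=\langle\phi_j,x\rangle=S_j^0+\I_{\{u_j=1\}}V_j.$$
Let $\psi(y)=\tanh(c_1y)$, acting on vectors coordinatewise. Given $(u,\xi,x,Y)$, the $\omega_j$ are independent with means $\psi(S_j^0)$. We have $V_j\ge0$ and
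\begin{equation}\label{V}
\E V_j\asymp qa/\sqrt d,\qquad\E V_j^2\le(\E V_j)^2+Cak^{-1/2}\,\E V_j\le C\,\E V_j.
\end{equation}
By the Cauchy--Schwarz inequality, $\E(V_j\wedge1)\ge(\E V_j)^2/(\E V_j+\E V_j^2)\ge c\,\E V_j$. The function $v\mapsto\E\psi(S_j^0+v)$ vanishes at $0$ and has a continuous derivative with values in $(0,1]$. For $v\ge0$ it therefore lies between $c(v\wedge1)$ and $v$. Hence
\begin{equation}\label{shift}
\E[u_j\psi(S_j)]=\tfrac12\E\psi(S_j^0+V_j)\asymp qa/\sqrt d.
\end{equation}
Let $\Lambda_j$ be the likelihood ratio of $u_j=1$ against $u_j=-1$ for the data of run $j$, given $\omega$. Write $\E_\pm$ for expectation given $u_j=\pm1$. In both cases $q^2e^{C_0a^2}/d\le1$, so
\begin{equation}\label{chi}
\E_-(\Lambda_j-1)^2=\prod_{i\text{ in run }j}\big(1+p_i^2(e^{a_i^2}-1)\big)-1\le Cq^2e^{C_0a^2}/d.
\end{equation}
Finally put $\Xi=\psi(Y)-\psi(S)$.

STEP 3: \emph{Case (i).} Given $u=-1$ we have $S=S^0$ and $\E_-[\omega|x,Y]=\psi(S)$. So, by \eqref{acc},
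$$\E_-\Xi^2=\E_-(\omega-\psi(Y))^2-\E_-(\omega-\psi(S^0))^2\le4\delta'.$$
With \eqref{chi} this gives $|\E_+\Xi-\E_-\Xi|=|\E_-[(\Lambda_1-1)\Xi]|\le C\sqrt{q\delta'}$. Also $|\E_+\psi(Y)-\E_-\psi(Y)|\le4\delta'$ by \eqref{acc}. Now \eqref{shift} yields $c\,qa\le4\delta'+C\sqrt{q\delta'}$. Since $a\ge1$, \eqref{goal} follows.

STEP 4: \emph{Case (ii): the output is close to $S$.} Let $w=\omega-\psi(S^0)$ and $\Xi^0=\psi(Y)-\psi(S^0)$. Then
$$|\Xi^0|^2=\big(|\omega-\psi(Y)|^2-\E|w|^2\big)+\big(\E|w|^2-|w|^2\big)+2\langle w,\Xi^0\rangle.$$
The $w_j$ are independent and bounded, so $\Var|w|^2\le Cd$. Given $(u,\xi,x,Y)$ they are independent and centred while $\Xi^0$ is fixed, so $\E\langle w,\Xi^0\rangle^2\le Cd$. By \eqref{acc}, the law of $|\omega-\psi(Y)|^2$ is within $\delta'$ of that of $|w|^2$. Chebyshev's inequality, applied to each of the three terms, gives
$$\p(|\Xi^0|^2>4d^{3/4})\le\delta'+Cd^{-1/2}.$$
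By \eqref{V} and $k\ge d$, we have $\E|\Xi-\Xi^0|^2\le\sum_j\E V_j^2\le Ca\le Cd^{1/4}$. Hence the event $O=\{|\Xi|\le3d^{3/8}\}$ satisfies
\begin{equation}\label{rigid}
\p(O^c)\le\delta'+Cd^{-1/2}.
\end{equation}

STEP 5: \emph{Case (ii): the bias survives.} Given $(\omega,x,Y)$, the vector $\Xi$ is fixed, and the $u_j$ are independent with means $\bar u_j=(\Lambda_j-1)/(\Lambda_j+1)$. By \eqref{chi},
$$\E|\bar u|^2=\sum_j\E_-\frac{(\Lambda_j-1)^2}{2(\Lambda_j+1)}\le Cd^{1/32}.$$
So $\E[\langle u,\Xi\rangle^2\I_O]\le9d^{3/4}(1+\E|\bar u|^2)\le Cd^{7/8}$. Together with \eqref{rigid}, this gives
\begin{equation}\label{sin}
\Big|\E\sin\frac{\langle u,\psi(Y)\rangle}{\sqrt d}-\E\sin\frac{\langle u,\psi(S)\rangle}{\sqrt d}\Big|\le2\delta'+Cd^{-1/16}.
\end{equation}
The first expectation would vanish if $Y$ were independent of $u$. By \eqref{acc} it is therefore at most $2\delta'$.

In the second, $\langle u,\psi(S)\rangle/\sqrt d$ is a sum of $d$ independent terms bounded by $d^{-1/2}$. Its variance $v$ is at most $1$. Its mean $\bar m$ has order $qa$ by \eqref{shift}, and is at most $1$ if $c_0$ is small. Expanding the characteristic function of each centred term to second order shows that the second expectation equals $e^{-v/2}\sin\bar m+O(d^{-1/2})$. Thus \eqref{sin} gives $c\,qa\le4\delta'+Cd^{-1/16}$. Since $d^{-1/16}<q^2$, \eqref{goal} follows.
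\end{proof}

\subsection{Proofs of Theorems \ref{teo1} and \ref{teo2}}\label{sec:end}
Lemma \ref{lowD} gives the term $D$ in all the lower bounds. So for these too we may assume that $D$, and hence $h$, is below a small constant.

\begin{proof}[Proof of Theorem \ref{teo1}, upper bound]
We may assume $\rho\ell^{(1-r)/2}<1$, which forces $r<1$. Let $\mu=4+4/\alpha$, and let $K$ be the smallest power of two that is at least $k_0\vee(\mu+1)\ell/c_*$. Then $K\asymp\ell$. By \eqref{basic}, $K\le N^{1/6}$ and $\tau s\le1$ for small $h$. Put
$$p_i=s^{-r}\int_{I_i}\int(|y|\wedge1)^r\nu_t(dy)dt,\qquad\text{so that}\quad\sum_ip_i^2\le15\rho^2.$$
For $1\le z\le\tau$ we have $(|y|/s)\wedge z\le z^{1-r}s^{-r}(|y|\wedge1)^r$. So Lemma \ref{small} deletes the small jumps at cost $C\rho$, and \eqref{H} holds with $\beta\le C\rho\ell^{(1-r)/2}$.

If $N\le e^{\mu\ell}$, then $Ne^{-c_*K}\le e^{-\ell}\le\rho$. Proposition \ref{filter} and Lemma \ref{glue}, with $m=0$ and no conditioning, finish the proof.

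If $N>e^{\mu\ell}$, a fixed partition suffices. Let $N_0$ be the power of two in $[e^{2\ell/\alpha},2e^{2\ell/\alpha})$, and use \eqref{out} with $N_0$ consecutive blocks of equal size. Since $e^{-\ell}\le\varepsilon\rho/T$,
$$|(\Id-P)\theta|^2\le CT(T/N_0)^{2\alpha}\varepsilon^{-2}\le CT^3\varepsilon^{-2}e^{-4\ell}\le C\rho^2.$$
Let $U_i^0$ be the value that $U_i$ would take without jumps. The $U_i^0$ are independent and symmetric, and $|U_i^0|\le\Gamma_i\I_{\{\Gamma_i>\tau\}}$. Hence
$$\E|PU^0|^2\le CN_0e^{-c_*K/2}\le Ce^{-2\ell}\le C\rho^2.$$
Outside an event of probability $C\rho^2$, no $I_i$ contains two jumps. In that case \eqref{seq} and \eqref{median} give $|U_i-U_i^0|\le\bar U_i:=C(b_i\wedge\tau)(1+\Gamma_i)$. As $P$ has non-negative entries, it follows that $|P(U-U^0)|\le|P\bar U|$. The $\bar U_i$ are independent, with $\E\bar U_i\le C\tau^{1-r}p_i$ and $\E\bar U_i^2\le C\tau^2p_i$. So
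$$\E|P\bar U|^2\le|\E\bar U|^2+C\frac{N_0}N\sum_i\E\bar U_i^2\le C\beta^2+C\tau^2\rho\frac{N_0}{\sqrt N}\le C\beta^2+C\rho^2,$$
because $N_0/\sqrt N\le2e^{-2\ell}$. Apply Fact \ref{f:mix} with $V=0$, and then Lemma \ref{glue} with $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}, lower bound]
Choose $c_2>0$ with $70C_0c_2^2\le1$, and let $c_3=c_0\wedge c_2\wedge e^{-C_0}$. Define $d$, $a$ and $q$ by
$$d=\lfloor\sqrt{T/\varepsilon}\rfloor,\qquad a=1\vee c_2\sqrt\ell,\qquad qa=c_3\big(1\wedge\rho\ell^{(1-r)/2}\big).$$
By \eqref{basic}, $d^2\le T/\varepsilon\le T/h\le n$, and $a^4\le n$ for small $h$. Next, $qa^r\le c_3c_2^{r-1}\rho\le\rho$, that is, $qh^{-1/2}(as)^r\le L$. So the measures in Proposition \ref{low} belong to $\Ni_r(L)$.

Finally let $Q=q^{-1}\vee d^{1/32}$, so that $Q\ge e^{C_0}$. Since $q\le\rho$ and $T/\varepsilon\le4d^2$, we have $\ell\le\log(e+4Q^{65})\le70\log Q$. Hence $e^{C_0a^2}\le Q$. Proposition \ref{low} gives $\delta_n\ge c_0qa$, as required.
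\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}, upper bound]
Let $\lambda_i=\int_{I_i}\lambda$. Then $\sum\lambda_i\le L$ and $\sum\lambda_i^2\le15L^2h$. Lemma \ref{small} deletes the small jumps at cost $Cs^\gamma\sqrt h$. Let $K$ be the smallest power of two that is at least $k_0\vee(4/c_*)\log(1/h)$. By \eqref{basic}, $Ne^{-c_*K}\le h$, and $K\le N^{1/6}$ for small $h$.

The kernel keeps the indices in $\Ii=\{i:|R_i|\le\tau\}$ and discards the other $m$. If $m\le N/2$, it applies the kernels of Proposition \ref{filter} and Lemma \ref{glue} for this set. Otherwise it returns the zero path.

Let $O_i$ be the event that $I_i$ contains at most one jump and $\Gamma_i\le\tau$, and let $O=\bigcap_iO_i$. Then $\p(O^c)\le Ch$. On $O$ every discarded interval contains a jump, so $\E[m\I_O]\le L$.

Fix a set $\Ii_0$ that omits $m\le N/2$ indices, with $\p(O\cap\{\Ii=\Ii_0\})>0$, and put
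$$E=\bigcap_{i\in\Ii_0}\big(O_i\cap\{|R_i|\le\tau\}\big)\in\Hi.$$
Distinct intervals are independent. So the law of $(\tilde S_i,R_i)_{i\in\Ii_0}$ given $O\cap\{\Ii=\Ii_0\}$ is its law given $E$. On $E$ we have $|a_i|\le2\tau$ for $i\in\Ii_0$, so these intervals contain no jump larger than $C_2\tau s$, for some constant $C_2$. Jumps above and below this size are independent. The law given $E$ is therefore unchanged if we replace $\nu$ by its restriction $\nu'$ to $\{|y|\le C_2\tau s\}$.

Under $\nu'$, condition \eqref{H} holds with $r=0$ and $p_i=(C_2\tau s)^\gamma\lambda_i$. Also $\p(E)\ge e^{-L}(1-2h)$, since $E$ occurs when there is no jump and all $\Gamma_i\le\tau$. By Proposition \ref{filter} and Lemma \ref{glue}, the conditional error is at most
$$C\big((m+1)D+\tau(\tau s)^\gamma\sqrt h+h\big).$$
This bound is trivially true if $m>N/2$, because then $mD\ge Nh/2\ge c$. Average over $\Ii_0$ and use $h\le D$. The total error is at most $C\big(D+\varepsilon^\gamma(hK)^{(1+\gamma)/2}\big)$.
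\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}, lower bound]
Let $T'\in[1,2]$ be the first observation time that is at least $1$. We apply Proposition \ref{low} on $[0,T']$. This is legitimate because the drifts in its proof vanish at $T'$. Drifts and intensities can thus be continued by zero, and the later increments are pure noise that a kernel can simulate. Take
$$d=1,\qquad a^2=\frac{\log(1/h)}{2C_0},\qquad q=\tfrac12\sqrt h\,(as)^\gamma.$$
For small $h$ we have $a\ge1$, $as\le1$, $a^4\le1/h$, $qa\le c_0$ and $e^{C_0a^2}=h^{-1/2}\le1/q$. The measures in the proposition satisfy $\nu_t([-x,x])\le\frac12\I_{[0,T']}(t)(x\wedge1)^\gamma$, so they belong to $\Mi_\gamma(L)$. Hence
$$\delta_n(\Mi_\gamma(L))\ge c_0qa\ge c\,\varepsilon^\gamma\big(h\log(e/h)\big)^{(1+\gamma)/2}.\qedhere$$
\end{proof}

\appendix
\section{Proofs of the auxiliary facts}
\begin{proof}[Proof of Fact \ref{f:mix}]
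Suppose first that $\p(E)=1$. Setting $V$ and $V_1$ to zero outside $\Omega$ costs at most $\p(\Omega^c)$. Removing $V_1\I_\Omega$ then costs at most $\E[|V_1|\I_\Omega]$, by Fact \ref{f:shift} applied conditionally on $\Hi$. Let $\bar V=V\I_\Omega$. The law of $Z+\bar V$ has density $z\mapsto\E e^{\langle\bar V,z\rangle-|\bar V|^2/2}$ with respect to that of $Z$. By Fubini's theorem this density has second moment $\E e^{\langle\bar V,\bar V'\rangle}$. The remaining distance is thus at most $(\E e^{\langle\bar V,\bar V'\rangle}-1)^{1/2}$, which proves the claim.

For general $E$, apply this under $\p(\cdot|E)$, under which $Z$ is still standard Gaussian and independent of $\Hi$. All integrands in the bound are non-negative. Conditioning therefore multiplies the expectations involving one copy by at most $\p(E)^{-1}$, and the one involving two copies by at most $\p(E)^{-2}$.
\end{proof}

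\begin{proof}[Proof of Fact \ref{f:two}]
Write $\Sigma=\sum_jx_j$. In both cases $\E\sum_{j\ne l}x_jx_l\le(\E\Sigma)^2$. On $\{\Sigma\ge2\}$ we have $\sum_{j\ne l}x_jx_l\ge\Sigma^2-\Sigma\ge2$. Markov's inequality concludes the proof.
\end{proof}

\end{document}
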